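\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Universality of Damping Effects in Lossless Extensions of Power Grids with Unsymmetric Flow Jacobian}
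\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a lossless power grid, added damping cannot destabilize a normal operating point. We determine what it can do when the grid has a lossy part. Take any swing equation model with positive inertia and damping, at an equilibrium with positive synchronizing coefficients, and suppose that its flow Jacobian is not symmetric. We prove that further generators can be connected through lossless lines so that the small-signal stability region in $k$ damping parameters, each shared by a group of the new generators, equals any prescribed subset of the nonnegative orthant defined by finitely many strict polynomial inequalities. No other sets occur. If the Jacobian is symmetric, only the whole orthant occurs. One lossy line with an arbitrarily small resistance-to-reactance ratio is enough for the first alternative. For individually tuned generators in such extensions, we show that stability and instability can be prescribed on any two disjoint compact sets, that deciding whether a stabilizing damping exists is $\exists\R$-complete, and that deciding whether added damping is always safe is coNP-hard. Moreover, every matrix of cubic normal form coefficients occurs at some multiple Hopf bifurcation caused by increasing the damping. The extensions depend on the prescribed behavior, and they may be large and have widely spread parameters.
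\end{abstract}

\noindent\textbf{Key words.} Swing equation, lossy power networks, damping, stability region, semialgebraic set, existential theory of the reals, Hopf bifurcation.

\section{Introduction}

This paper concerns the swing equations of a network of $n$ generators,
\begin{equation}\label{eq:swing}
m_j\ddot\delta_j+d_j\dot\delta_j=P_{m_j}-\sum_{l\ne j}V_jV_lY_{jl}\cos(\theta_{jl}-\delta_j+\delta_l),\qquad j=1,\dots,n,
\end{equation}
and their linearization at an equilibrium $\delta^0$,
\begin{equation}\label{eq:lin}
M\ddot x+D\dot x+Lx=0 .
\end{equation}
Here $\delta_j$, $V_j$, and $P_{m_j}$ are the angle, voltage magnitude, and net mechanical power of generator $j$, and $Y_{jl}e^{\ii\theta_{jl}}=Y_{lj}e^{\ii\theta_{lj}}$ is an entry of the reduced admittance matrix. The matrices $M=\diag(m_j)$ and $D=\diag(d_j)$ hold the inertia and damping coefficients. The \emph{flow Jacobian} $L$ is symmetric when all lines are lossless, and it is typically unsymmetric otherwise.

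Damping is one of the few parameters of \eqref{eq:swing} that an operator can change. Gholami and Sun \cite{GS} asked how stability, hyperbolicity, and bifurcation depend on it. For symmetric $L$ they proved that increasing $D$ never creates an imaginary eigenvalue. Since real lines have losses, one would like to know \emph{what laws govern the effect of damping once the symmetry of $L$ is lost}. We show that, over grids of unrestricted size and parameters, the only restriction on the stability region is the one imposed by the Routh--Hurwitz criterion. This remains true when the lossy part of the grid is fixed in advance, however small its asymmetry and however strong its damping.

\subsection{Literature Review}

The closest work is \cite{GS}. Besides the monotonicity theorem, it characterizes hyperbolicity in lossless grids by an observability condition. It shows by an example, which is not a power grid, that monotonicity can fail for unsymmetric $L$, and it reports a Hopf bifurcation in a lossy two-generator system. Sufficient conditions for the stability of lossy grids are given in \cite{Skar,GScert}. Molnar, Nishikawa, and Motter \cite{MNM} study the nonsmooth dependence of the decay rate on the individual damping coefficients. In mechanics, destabilization by damping in the presence of nonconservative forces goes back to Ziegler \cite{Ziegler}; see the survey \cite{KM}.

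For general linear systems, stability regions in parameter space can be disconnected \cite{GP}, and several robust stability and stabilization problems are NP-hard \cite{Nem,BT}. These results do not impose the structure of \eqref{eq:lin}, in which $L$ is a Laplacian with positive weights and the parameters can only add dissipation. We are not aware of an earlier classification of the damping stability regions of \eqref{eq:swing}.

Several ideas in our proofs come from earlier work. The principle that a nonpassive system can be destabilized by a passive environment is due to Colgate and Hogan \cite{CH}. Prescribed responses of spring and mass networks are synthesized by superposition in \cite{MS,GMO,GG}, and Lemma~\ref{lem:interp} is a result of that kind for scalar, fully damped networks. We also use Foster's realization of reactance functions \cite{Foster} and a representation of polynomials by Schur complements in the manner of Bessmertny\u{\i} \cite{Bess}. The model for our main statement is Mn\"ev's universality theorem \cite{Mnev}.

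\subsection{Contributions}

We assume that inertia, damping, and the synchronizing coefficients of all lines are positive. Fix any such grid with $L\neq L^\top$. A \emph{lossless extension} adds generators and lossless lines to it and leaves its own data unchanged.
\begin{enumerate}
\item We classify the stability regions of lossless extensions when each of $k$ parameters adds damping to a group of generators. They are exactly the sets
\[
\{\gamma\in\R^k_+: p_1(\gamma)>0,\dots,p_r(\gamma)>0\},
\]
where $p_1,\dots,p_r$ are real polynomials. For $L=L^\top$, the only region is $\R^k_+$ (Theorem~\ref{thm:main}). With $k$ individually tuned generators, we can prescribe stability on one compact set and instability on any disjoint compact set (Theorem~\ref{thm:indiv}).

\item For rational data and individually tuned generators, deciding whether some added damping stabilizes the grid is $\exists\R$-complete. Deciding whether a stable grid stays stable under all added damping at the tunable generators is coNP-hard (Theorem~\ref{thm:complexity}).

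\item For every $r$, every complex $r\times r$ matrix is the matrix of cubic normal form coefficients at an $r$-fold Hopf point of some lossless extension. The critical eigenvalues move into the right half-plane as the damping of $r$ generators increases (Theorem~\ref{thm:hopf}).
\end{enumerate}
All three results apply to grids with a single lossy line. They are existence and worst-case results. The constructed parameters can differ by many orders of magnitude, the growth rates can be very small, and we make no claim about typical operating grids. We also give a counterexample to the lossy three-generator case of \cite[Theorem~5.6]{GS}.

\subsection{Organization}

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:syn} constructs extensions whose critical eigenvalues follow prescribed functions of the damping. Section~\ref{sec:stab} derives the results on stability and complexity, and Section~\ref{sec:hopf} treats bifurcation. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} concludes.

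\section{Background}\label{sec:back}

\subsection{Notations}

We write $\R_+=[0,\infty)$ and $\Cp=\{\lambda\in\C:\re\lambda\ge0\}$. The imaginary unit is $\ii$, the unit vectors are $e_j$, and $\one$ is the vector of ones. Transpose and conjugate transpose are denoted by $^\top$ and $^*$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. A complex square matrix $W$ is \emph{admissible} if
\[
W=W^\top\quad\text{and}\quad \re W_{jj}>\sum_{l\ne j}|\re W_{jl}|\quad\text{for all }j.
\]
The real part of an admissible matrix is positive definite. Hence the matrix stays invertible when a nonnegative diagonal matrix is added to it.

\subsection{Problem Statement}

A \emph{grid} is a system \eqref{eq:swing} on a connected graph, with all $m_j,d_j>0$, together with an equilibrium $\delta^0$ at which the synchronizing coefficients, or \emph{weights},
\[
w_{jl}=V_jV_lY_{jl}\sin(\theta_{jl}-\delta^0_j+\delta^0_l)
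\]
are positive in both directions of every line. This is the operating regime $\Omega$ of \cite{GS}. We have $L_{jl}=-w_{jl}$ for $j\ne l$, and $L\one=0$.

A line is \emph{lossless} if $\theta_{jl}=\pi/2$. It then carries the power $V_jV_lY_{jl}\sin(\delta_j-\delta_l)$, and $w_{jl}=w_{lj}$. Two nodes whose equilibrium angles differ by less than $\pi/2$ can be joined by a lossless line of any positive weight.

\begin{definition}[lossless extension]
A lossless extension of a grid $\cG$ is a grid obtained by adding generators and lossless lines, each with at least one new endpoint. The parameters, mechanical powers, and equilibrium angles of $\cG$ remain unchanged.
\end{definition}

In our constructions, new generators have unit voltage and the mechanical power that balances their equilibrium flows. New lines that meet $\cG$ have zero equilibrium angle difference, so they do not disturb the power balance in $\cG$.

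The Jacobian of the first-order system and the associated pencil are
\[
J=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix},\qquad P(\lambda)=\lambda^2M+\lambda D+L .
\]
They satisfy $\det P(\lambda)=\det M\det(\lambda I-J)$. A common shift of all angles produces a zero eigenvalue of $J$. The quotient by this shift is the \emph{referenced model}, and its Jacobian has the spectrum of $J$ with one zero removed. We call a grid \emph{stable} if all these remaining eigenvalues have negative real part, and \emph{unstable} if one of them has positive real part.

\begin{definition}[damping family]
A $k$-parameter damping family on a grid is given by $k$ disjoint nonempty groups of generators. For $\gamma\in\R^k_+$, the damping of each generator in group $j$ is increased by $\gamma_j$. The \emph{stability region} is the set of $\gamma$ for which the resulting grid is stable. If every group has one member, these generators are \emph{individually tuned}.
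\end{definition}

We consider the following forms of the three questions posed in \cite[Section~2.2]{GS}.
\begin{enumerate}[(i)]
\item Which sets are stability regions?
\item Can the effect of added damping on stability be decided efficiently?
\item Which Hopf bifurcations can a change of damping produce?
\end{enumerate}
The next lemma collects the classical constraints. A subset of $\R^k_+$ is \emph{basic open} if it equals $\{\gamma\in\R_+^k:p_1(\gamma)>0,\dots,p_r(\gamma)>0\}$ for some real polynomials $p_s$.

\begin{lemma}\label{lem:basic}
In every grid, zero is a simple eigenvalue of $J$, and the stability region of every damping family is basic open. Every grid with $L=L^\top$ is stable.
\end{lemma}

\begin{proof}
Let $L^{(j)}$ be $L$ without row and column $j$. The matrix-tree theorem gives $\det L^{(j)}>0$, so
\begin{equation}\label{eq:zero}
\frac{d}{d\lambda}\det P(\lambda)\Big|_{\lambda=0}=\sum_jd_j\det L^{(j)}>0 .
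\end{equation}
Thus zero is simple. The coefficients of $\det P(\lambda)/\lambda$ are polynomials in $\gamma$, and the leading one is $\det M>0$. Stability is equivalent to positivity of the Hurwitz determinants, which proves the second claim.

If $L=L^\top$, then $L$ is positive semidefinite, and for $\lambda\ne0$,
\begin{equation}\label{eq:energy}
\re\frac{x^*P(\lambda)x}{\lambda}=x^*Dx+\re\lambda\,\Bigl(x^*Mx+\frac{x^*Lx}{|\lambda|^2}\Bigr).
\end{equation}
This is positive for $x\ne0$ and $\lambda\in\Cp\setminus\{0\}$, so $P(\lambda)$ is nonsingular there.
\end{proof}

\section{Synthesis of Critical Modes}\label{sec:syn}

Our extensions consist of three parts that meet at one generator. The first contains the given grid and acts as a negative damper on a band of frequencies. The second is lossless and contains the tunable generators. At $r$ frequencies in the band, it cancels the first part up to a prescribed function of the damping. The third is a heavy lossless star that confines every possible instability to a neighborhood of these frequencies.

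\subsection{Interpolation by Lossless Blocks}

A \emph{block} is a network with positive line weights whose nodes are divided into a set $\cT$ of terminals and a set $\cI$ of interior generators. Terminals have zero inertia and damping. Each interior generator has positive inertia and damping and is joined to a terminal by a path. The \emph{response} of a block with pencil $P$ is
\[
H(\lambda)=\lambda^{-1}\bigl(P_{\cT\cT}-P_{\cT\cI}P_{\cI\cI}^{-1}P_{\cI\cT}\bigr)(\lambda).
\]
Responses add when blocks are glued along their terminals. \emph{Scaling} a block by $t>0$ multiplies all its weights, inertias, and dampings by $t$, and therefore multiplies its response by $t$. Interior nodes can be eliminated in stages.

Suppose that all lines of a block are lossless. Then $L_{\cI\cI}$ is positive definite. Apply \eqref{eq:energy} first to vectors supported on $\cI$, and then to vectors with $(Px)_\cI=0$. This gives
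\begin{equation}\label{eq:passive}
\det P_{\cI\cI}(\lambda)\ne0\ \text{ on }\Cp,\qquad \re\,y^*H(\lambda)y\ge0\ \text{ on }\Cp\setminus\{0\}\text{ for all }y\in\C^\cT .
\end{equation}
In each lossless block below, all nodes have the same equilibrium angle.

\begin{lemma}[interpolation]\label{lem:interp}
Let $0<\beta_1<\dots<\beta_r\le\frac32\beta_1$, and let $W=(W_1,\dots,W_r)$ be admissible matrices indexed by $\cT$. There are finitely many lossless blocks with responses $H_\ell$, and real affine functions $t_\ell$ with $t_\ell(W)>0$, such that
\[
\sum_\ell t_\ell(W')H_\ell(\ii\beta_s)=W'_s,\qquad s=1,\dots,r,
\]
for every tuple $W'$ of complex symmetric matrices. The union of these blocks is connected.
\end{lemma}

\begin{proof}
Fix $s$, a real number $a$, and a small $\tau>0$. Put $\nu=\beta_s+\tau a$ and $\xi=\lambda^2+2\tau\lambda$. We use three kinds of blocks. In each, the interior generators have inertia $1$ and damping $2\tau$, and all lines have the same weight $w$. For terminals $j\ne l$, write $v_\pm=e_j\pm e_l$ and $E_{jl}=e_je_j^\top+e_le_l^\top$.
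\begin{itemize}
\item One generator joined to $j$, with $w=\nu^2$. Then $\lambda H=\bigl(w-\frac{w^2}{\xi+w}\bigr)e_je_j^\top$.
\item One generator joined to $j$ and $l$, with $w=\nu^2/2$. Then $\lambda H=wE_{jl}-\frac{w^2}{\xi+2w}v_+v_+^\top$.
\item A path from $j$ to $l$ through two generators, with $w=\nu^2/3$. Then
\[
\lambda H=wE_{jl}-\frac{w^2}{2(\xi+w)}v_+v_+^\top-\frac{w^2}{2(\xi+3w)}v_-v_-^\top .
\]
\end{itemize}
At $\lambda=\ii\beta_s$ we have
\begin{equation}\label{eq:detune}
\xi+\nu^2=2\tau\beta_s(a+\ii)+\tau^2a^2 .
\end{equation}
All other denominators, at all the points $\ii\beta_t$, have nonzero limits as $\tau\to0$, because the frequencies are distinct and $\beta_s^2/3<\beta_1^2$. Hence $\tau H(\ii\beta_t)\to0$ for $t\ne s$, while $\tau H(\ii\beta_s)$ tends to a positive multiple of $(1+\ii a)vv^\top$. Here $v=e_j$, $v_+$, or $v_-$, respectively.

Every admissible matrix $X$ can be written as $\sum_vy_vvv^\top$, with one term for each $e_j$ and each $e_j\pm e_l$, $j<l$, by taking
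\[
y_{e_j\pm e_l}=\tfrac12\bigl(|\re X_{jl}|+\eta_0\pm X_{jl}\bigr),\qquad
y_{e_j}=X_{jj}-\sum_{l\ne j}\bigl(|\re X_{jl}|+\eta_0\bigr).
\]
For small $\eta_0>0$, all $y_v$ have positive real part. Decompose each $W_s$ in this way, and choose $a_0$ larger than all the ratios $|\im y_v|/\re y_v$. Each $y_v$ is then a combination of $1+\ii a_0$ and $1-\ii a_0$ with positive coefficients.

Take all the blocks above, for all $s$ and $v$ and for $a=\pm a_0$, and scale them by $\tau$. Their union is connected. Let $V(\tau)$ be the real matrix whose columns list their responses at $\ii\beta_1,\dots,\ii\beta_r$, in real coordinates on the space of tuples of complex symmetric matrices. We have shown that $V(\tau)$ has a limit $V(0)$ and that $W=V(0)t^0$ for some positive vector $t^0$. The matrix $V(0)$ has full row rank, since the matrices $(1\pm\ii a_0)vv^\top$ span the complex symmetric matrices over $\R$. For small $\tau$ and $V=V(\tau)$, define
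\begin{equation}\label{eq:t}
t(W')=t^0+V^\top(VV^\top)^{-1}(W'-Vt^0).
\end{equation}
Then $Vt(W')=W'$, and $t(W)\to t^0>0$ as $\tau\to0$.
\end{proof}

\subsection{Negative Damping from an Unsymmetric Jacobian}

The following lemma is the only place where the asymmetry of $L$ is used.

\begin{lemma}[negative damping]\label{lem:active}
Let $\cG$ be a grid with $L\ne L^\top$. By adding generators, lossless lines, and one terminal $0$, one can form a block $\cA$ whose interior contains $\cG$, such that
\begin{enumerate}[(i)]
\item the interior pencil $P_{\cI\cI}(\lambda)$ of $\cA$ is nonsingular on $\Cp$;
\item $\re H_\cA(\ii\beta)<0$ for some $\beta>0$.
\end{enumerate}
The new lines that meet $\cG$ have zero equilibrium angle difference.
\end{lemma}

\begin{proof}
\textbf{Step 1: High frequencies.} Let $d_*$ be the least damping coefficient in $\cG$, and let $\Lambda=\|L\|/d_*$. Consider any block formed as in the statement. For $\lambda\in\Cp\setminus\{0\}$, the inertias and the new lines make nonnegative contributions to $\re(x^*P_{\cI\cI}x/\lambda)$. Therefore
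\[
\re\frac{x^*P_{\cI\cI}(\lambda)x}{\lambda}\ge\Bigl(d_*-\frac{\|L\|}{|\lambda|}\Bigr)\|x_\cG\|^2+\sum_{j\text{ new}}d_j|x_j|^2 .
\]
It thus suffices to prove (i) on the compact half-disc $\{\lambda\in\Cp:|\lambda|\le\Lambda\}$.

\textbf{Step 2: A wave around a triangle.} Choose a line $\{a,b\}$ with $w_{ab}>w_{ba}$, and let $\cR$ be the possibly empty set of the other generators of $\cG$. Join $0$ to $a$ and $b$ with weight $K_0$, and to each $j\in\cR$ with weight $K$. We deal with the angles in Step 4. For large $K$, the nodes in $\cR\cup\{0\}$ will move as one vertex of a triangle. For $l\in\{a,b\}$, put
\[
u_l=K_0+\sum_{j\in\cR}w_{lj},\qquad v_l=K_0+\sum_{j\in\cR}w_{jl}.
\]
Fix $K_0$ so large that $v_aw_{ab}/u_a>v_bw_{ba}/u_b$. Then there are $p,q>0$ with
\[
u_ap<w_{ab},\qquad u_bq>w_{ba},\qquad v_ap>v_bq .
\]
Set $x_a=\ii p$ and $x_b=-1/p-\ii q$, so that $\im(\bar x_ax_b)=1$. Define $z_a,z_b\in\C$ by
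\begin{equation}\label{eq:wave}
\begin{aligned}
z_ax_a+u_a(x_a-1)+w_{ab}(x_a-x_b)&=0,\\
z_bx_b+u_b(x_b-1)+w_{ba}(x_b-x_a)&=0 .
\end{aligned}
\end{equation}
Multiplying by $\bar x_a$ and $\bar x_b$ and taking imaginary parts gives
\[
|x_a|^2\im z_a=w_{ab}-u_ap>0,\qquad |x_b|^2\im z_b=u_bq-w_{ba}>0 .
\]
Choose $\beta>0$ so small that $\beta d_l<\im z_l$ for $l=a,b$, and $\beta\sum_{j\in\cR}d_j<v_ap-v_bq$. By Lemma~\ref{lem:interp}, we can attach at $l=a,b$ a one-terminal lossless block with
\[
H_l(\ii\beta)=\frac{z_l}{\ii\beta}-\ii\beta m_l-d_l ,
\]
since this number has positive real part.

\textbf{Step 3: The limit $K\to\infty$.} Eliminate the interiors of these two blocks, using \eqref{eq:passive}. The interior pencil becomes $\Pi(\lambda)+K\sum_{j\in\cR}e_je_j^\top$, where $P_\cG$ is the pencil of $\cG$ and
\[
\Pi(\lambda)=P_\cG(\lambda)+\sum_{l=a,b}\bigl(K_0+\lambda H_l(\lambda)\bigr)e_le_l^\top .
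\]
Let $\Pi_2$ be the principal submatrix of $\Pi$ on $\{a,b\}$, and let $S=\diag(w_{ba},w_{ab})$. The matrix $S\Pi_2(0)$ is symmetric and positive definite. The difference $\Pi_2(\lambda)-\Pi_2(0)$ is diagonal, with entries $\lambda(\lambda m_l+d_l+H_l(\lambda))$. Hence $\re(y^*S\Pi_2(\lambda)y/\lambda)>0$ for $y\neq0$ and $\lambda\in\Cp\setminus\{0\}$, and $\Pi_2$ is nonsingular on $\Cp$. As $K\to\infty$,
\[
K^{-|\cR|}\det\Bigl(\Pi(\lambda)+K\sum_{j\in\cR}e_je_j^\top\Bigr)\to\det\Pi_2(\lambda)
\]
uniformly on the half-disc. This proves (i) for large $K$.

Now solve the interior equations at $\lambda=\ii\beta$ with terminal value $1$, and let $y$ be the solution on $\cG$. The equation at $j\in\cR$ reads $1-y_j=K^{-1}(P_\cG y)_j$. The limiting linear system is nonsingular, and by \eqref{eq:wave} its solution is $y_\cR=\one$, $y_a=x_a$, $y_b=x_b$. Consequently,
\begin{align*}
\ii\beta H(\ii\beta)&=K_0(1-y_a)+K_0(1-y_b)+\sum_{j\in\cR}(P_\cG y)_j\\
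&\longrightarrow v_a(1-x_a)+v_b(1-x_b)+\sum_{j\in\cR}(\ii\beta d_j-\beta^2m_j).
\end{align*}
The imaginary part of the limit is $-v_ap+v_bq+\beta\sum_{j\in\cR}d_j<0$. This proves (ii) for large $K$.

\textbf{Step 4: Angles.} Give the terminal any angle. Replace each line from $0$ to $j\in\cG$, of weight $w$, by a path of $h$ lines of weight $hw$. For large $h$, the new nodes can be given angles such that consecutive angles differ by less than $\pi/2$ and the neighbor of $j$ has angle $\delta_j^0$. If the new nodes had zero inertia and damping, eliminating them would restore the original line. By continuity, (ii) and the nonsingularity on the half-disc persist when their inertia and damping are small and positive. Step 1 completes the proof.
\end{proof}

The response $H_\cA$ is a real rational function that vanishes at infinity. We have $\det P=\lambda H_\cA\det P_{\cI\cI}$, and \eqref{eq:zero} also holds for the pencil of $\cA$. Thus $H_\cA$ is regular at zero and $H_\cA(0)>0$. We fix numbers $0<\beta_-<\beta_+\le\frac32\beta_-$ and $0<\rho_0<\beta_-/2$ such that
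\begin{equation}\label{eq:band}
\begin{gathered}
\re H_\cA(\ii\beta)<0\ \text{ for }\beta\in[\beta_-,\beta_+],\qquad \re H_\cA(\lambda)>0\ \text{ for }|\lambda|\le\rho_0,\\
\det P_{\cI\cI}(\lambda)\ne0\ \text{ for }\re\lambda\ge-\rho_0 .
\end{gathered}
\end{equation}

\subsection{Placement of the Critical Eigenvalues}

\begin{proposition}[synthesis]\label{prop:syn}
Let $\cG$ be a grid with $L\ne L^\top$. Let $\beta_1<\dots<\beta_r$ lie in $[\beta_-,\beta_+]$, and let $0<\vartheta\le\frac12$. For $s=1,\dots,r$, let
\begin{equation}\label{eq:F}
F_s(\gamma)=c_s+b_s^\top(A_s+\diag\gamma)^{-1}b_s,\qquad\gamma\in\R^N_+,
\end{equation}
where $c_s\in\C$, $b_s\in\C^N$, and $A_s$ is admissible. There are constants $\kappa_s>0$ and a lossless extension of $\cG$, with $N$ individually tuned new generators, that has the following property. For every $\gamma\in\R^N_+$, its Jacobian has $r$ distinct simple eigenvalues in the upper half-plane of the form
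\begin{equation}\label{eq:eig}
\lambda_s(\gamma)=\ii\beta_s-\frac{\kappa_sF_s(\gamma)}{1+\vartheta_s(\gamma)},\qquad|\vartheta_s(\gamma)|\le\vartheta ,
\end{equation}
and all eigenvalues other than $0$, the $\lambda_s$, and their conjugates have negative real part.
\end{proposition}

\begin{proof}
\textbf{Step 1: The tunable block.} By \eqref{eq:band}, for small $\eta>0$ the matrices
\[
W_s=\begin{bmatrix}-H_\cA(\ii\beta_s)+\eta^2c_s&\ii\eta\,b_s^\top\\ \ii\eta\,b_s&A_s-\eta(1+\ii\beta_s)I\end{bmatrix},
\]
indexed by $\{0,1,\dots,N\}$, are admissible. Apply Lemma~\ref{lem:interp}. For $\varepsilon\in\C^r$, put $W_s'=W_s-\varepsilon_se_0e_0^\top$. There is $\varepsilon_*>0$ such that $t_\ell(W')/t_\ell(W)\in[\frac12,2]$ for all $\ell$ whenever $\max_s|\varepsilon_s|\le\varepsilon_*$. We consider only such $\varepsilon$.

Glue the blocks of the lemma, scaled by $t_\ell(W')$. Then turn each terminal $j\ge1$ into a generator with inertia $\eta$ and damping $\eta+\gamma_j$. The result is a lossless block $\cB_\varepsilon$ with the single terminal $0$. Taking a Schur complement shows that $G:=H_\cA+H_{\cB_\varepsilon}$ satisfies
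\begin{equation}\label{eq:G}
G(\ii\beta_s)=\eta^2F_s(\gamma)-\varepsilon_s .
\end{equation}

We need a bound on $G$ that is uniform in $\gamma$ and $\varepsilon$. The interior dampings of $\cB_\varepsilon$ have a uniform lower bound $\underline d>0$. The norms of its inertia and Laplacian matrices have uniform upper bounds $\overline m$ and $\overline w$. Choose $\rho\in(0,\rho_0]$ with $\rho(\overline m+\overline w/\rho_0^2)\le\underline d/2$, and let
\[
U=\{\lambda:|\lambda|\ge\rho_0,\ \re\lambda\ge-\rho\}.
\]
By \eqref{eq:energy}, the interior pencil of $\cB_\varepsilon$ satisfies $\re(x^*P_{\cI\cI}x/\lambda)\ge\underline d\|x\|^2/2$ on $U$. It is therefore nonsingular there, and
\begin{equation}\label{eq:C}
|G(\lambda)|\le C:=\sup_{\re\lambda'\ge-\rho_0}|H_\cA(\lambda')|+\frac{\overline w}{\rho_0}+\frac{2\overline w^2}{\rho_0^2\,\underline d},\qquad\lambda\in U .
\end{equation}

\textbf{Step 2: The heavy star.} Put $\beta_0=0$ and $\nu_s=(\beta_{s-1}+\beta_s)/2$, and define
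\[
\phi(\xi)=\xi\prod_{s=1}^r\frac{\xi+\beta_s^2}{\xi+\nu_s^2}=\xi+\sum_{s=1}^r\frac{a_s\xi}{\xi+\nu_s^2},\qquad
a_s=\frac{\prod_{t=1}^r(\beta_t^2-\nu_s^2)}{\prod_{t\ne s}(\nu_t^2-\nu_s^2)} .
\]
The numerator and denominator of $a_s$ each have $s-1$ negative factors, so $a_s>0$.

Glue $\cA$ and $\cB_\varepsilon$ at node $0$, and make this node a generator with inertia $R$. Attach $r$ leaves to it by lossless lines, leaf $s$ having weight $Ra_s$ and inertia $Ra_s/\nu_s^2$. Give these $r+1$ generators a damping equal to $\sigma>0$ times their inertia. We have obtained a lossless extension of $\cG$. With $\cI$ the set of all its generators other than $0$, its pencil satisfies
\begin{equation}\label{eq:factor}
\det P(\lambda)=\lambda H(\lambda)\det P_{\cI\cI}(\lambda),\qquad H=Rg_\sigma+G,\qquad g_\sigma(\lambda)=\frac{\phi(\lambda^2+\sigma\lambda)}{\lambda}.
\end{equation}
By \eqref{eq:passive} and \eqref{eq:band}, $\det P_{\cI\cI}$ has no zero in $\Cp$. Also, $g_0(\ii\beta_s)=0$, and the partial fraction expansion gives $\mu_s:=g_0'(\ii\beta_s)=2\phi'(-\beta_s^2)\ge2$.

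\textbf{Step 3: Choice of constants.} Decrease $\rho$ so that the closed discs of radius $\rho$ about the points $\ii\beta_s$ are disjoint, contain no pole of $g_0$, and satisfy $|g_0'-\mu_s|\le\vartheta\mu_s/3$. These discs lie in $U$. Let $\Delta_s$ be the concentric closed disc of radius $\rho/2$. Cauchy's estimate gives $|G'|\le2C/\rho$ on $\Delta_s$.

Let $\mathcal E$ be the set $\{\lambda\in\Cp:|\lambda|\ge\rho_0\}$ with the interiors of the $\Delta_s$ and of their conjugates removed. For $\sigma\le\rho/4$, the zeros of $g_\sigma$ lie within $\sigma$ of $0$ and the points $\pm\ii\beta_s$. Moreover, $g_\sigma(\lambda)/\lambda\to1$ at infinity, uniformly in such $\sigma$. Hence $|1/g_\sigma|\le C_1$ on $\mathcal E$ for a constant $C_1$ independent of $\sigma$. Fix
\[
R>\max\{CC_1,\ 3C/(\rho\vartheta)\}.
\]
Next choose $\sigma\in(0,\rho/4]$ so small that, for every $s$, the function $g_\sigma$ has no pole in $\Delta_s$, the bound $|g_\sigma'-g_0'|\le\vartheta\mu_s/3$ holds on $\Delta_s$, and
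\[
\varepsilon_s:=Rg_\sigma(\ii\beta_s)\quad\text{satisfies}\quad|\varepsilon_s|<\min\{\varepsilon_*,C\}.
\]
This defines $\varepsilon$. The choice is not circular, because $\rho$ and $C$ do not depend on $\varepsilon$. By \eqref{eq:G}, we have the exact identity
\begin{equation}\label{eq:exact}
H(\ii\beta_s)=\eta^2F_s(\gamma)\qquad\text{for all }\gamma\in\R^N_+ .
\end{equation}

\textbf{Step 4: The zeros of $H$.} If $\lambda\in\Cp$ and $0<|\lambda|\le\rho_0$, then $\re H(\lambda)>0$ by \eqref{eq:passive} and \eqref{eq:band}. The choices in Step 3 give
\begin{equation}\label{eq:margins}
|H|\ge R/C_1-C>0\ \text{ on }\mathcal E,\qquad |H'-R\mu_s|\le\vartheta R\mu_s\ \text{ on }\Delta_s .
\end{equation}
Integrating the second bound along a radius of $\Delta_s$ yields
\[
H(\lambda)=H(\ii\beta_s)+R\mu_s(\lambda-\ii\beta_s)\bigl(1+\chi(\lambda)\bigr),\qquad|\chi(\lambda)|\le\vartheta .
\]
We have $|H(\ii\beta_s)|\le2C<(1-\vartheta)R\mu_s\rho/2$. By Rouch\'e's theorem, $H$ has exactly one zero in $\Delta_s$, counted with multiplicity. By \eqref{eq:exact}, this zero has the form \eqref{eq:eig} with $\kappa_s=\eta^2/(R\mu_s)$. Finally, $\det P_{\cI\cI}$ has no zero in $\Delta_s$, by \eqref{eq:band}, Step 1, and the choice of $\sigma$. The claims now follow from \eqref{eq:factor} and conjugation.
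\end{proof}

Since $\re\lambda_s$ is a negative multiple of $\re\bigl(F_s(1+\bar\vartheta_s)\bigr)$, we obtain the sign rule
\begin{equation}\label{eq:sign}
\operatorname{sign}\re\lambda_s=-\operatorname{sign}\re F_s\qquad\text{if $F_s=0$ or $|\re F_s|>\vartheta|F_s|$.}
\end{equation}
In particular, it holds wherever $F_s$ is real. This is what allows us to prescribe the stability boundary without any error.

\section{Impact of Damping on Stability and Hyperbolicity}\label{sec:stab}

\subsection{Classification of the Stability Regions}

We first show that functions of the form \eqref{eq:F} can be real and have the sign of any polynomial, provided that some of their arguments coincide.

\begin{lemma}\label{lem:poly}
Let $p_1,\dots,p_r$ be real polynomials in $k$ variables. There are a surjection $\pi:\{1,\dots,N\}\to\{1,\dots,k\}$ and functions $F_s$ of the form \eqref{eq:F} such that, for every $\gamma\in\R^k_+$, the number $F_s(\gamma_{\pi(1)},\dots,\gamma_{\pi(N)})$ is real and has the sign of $p_s(\gamma)$.
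\end{lemma}

\begin{proof}
Put $x_j=1/(1+\gamma_j)$. Multiplying $p_s(\gamma)$ by a sufficiently high power of $x_1\cdots x_k$ gives a real polynomial $q_s(x)$ of the same sign. Let $c_s$ be its constant term.

Consider a monomial $x_{j_1}\cdots x_{j_h}$ with $h\ge1$. Let $T$ be the upper bidiagonal $h\times h$ matrix with diagonal entries $1+\gamma_{j_1},\dots,1+\gamma_{j_h}$ and superdiagonal entries $-\frac12$. Then $e_1^\top T^{-1}e_h=2^{1-h}x_{j_1}\cdots x_{j_h}$. Define
\[
\widehat T=\frac12\begin{bmatrix}T+T^\top&\ii(T-T^\top)\\-\ii(T-T^\top)&T+T^\top\end{bmatrix}.
\]
This is a constant admissible matrix plus a diagonal matrix that lists $\gamma_{j_1},\dots,\gamma_{j_h}$ twice. Direct multiplication gives
\[
\widehat T\begin{bmatrix}u\\-\ii u\end{bmatrix}=\begin{bmatrix}Tu\\-\ii Tu\end{bmatrix},\qquad
\widehat T\begin{bmatrix}v\\\ii v\end{bmatrix}=\begin{bmatrix}T^\top v\\\ii T^\top v\end{bmatrix}.
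\]
For $b=(u+v,\ \ii v-\ii u)$, it follows that $b^\top\widehat T^{-1}b=4v^\top T^{-1}u$. With $v=e_1$ and $u=2^{h-3}\alpha e_h$, this equals $\alpha x_{j_1}\cdots x_{j_h}$.

Take the direct sum of these matrices over $x_1,\dots,x_k$ and all other nonconstant monomials that occur in some $q_s$. Assemble $b_s$ by letting $\alpha$ be the coefficient of each monomial in $q_s$. Then $F_s=q_s(x)$.
\end{proof}

\begin{theorem}[classification of stability regions]\label{thm:main}
Let $\cG$ be a grid with flow Jacobian $L$, and let $k\ge1$.
\begin{enumerate}[(i)]
\item If $L=L^\top$, every $k$-parameter damping family on a lossless extension of $\cG$ has stability region $\R^k_+$.
\item If $L\ne L^\top$, a subset of $\R^k_+$ is the stability region of a $k$-parameter damping family on some lossless extension of $\cG$ if and only if it is basic open.
\end{enumerate}
More precisely, let $L\ne L^\top$, and let $p_1,\dots,p_r$ be real polynomials in $k$ variables. There is a damping family on a lossless extension, with groups consisting of new generators, such that for every $\gamma\in\R^k_+$ the Jacobian has exactly $2\,\#\{s:p_s(\gamma)<0\}$ eigenvalues with positive real part and exactly $2\,\#\{s:p_s(\gamma)=0\}$ nonzero imaginary eigenvalues.
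\end{theorem}

\begin{proof}
Lossless lines preserve the symmetry of $L$. Hence Lemma~\ref{lem:basic} gives (i) and the necessity in (ii). For the remaining claims, apply Proposition~\ref{prop:syn} with $\vartheta=\frac12$ to the functions of Lemma~\ref{lem:poly}, and take the fibers of $\pi$ as the groups. By \eqref{eq:sign}, $\re\lambda_s$ has the sign of $-p_s(\gamma)$ for every $\gamma\in\R^k_+$. All nonzero eigenvalues other than the $\lambda_s$ and their conjugates have negative real part.
\end{proof}

\begin{remark}
Let $Z\subseteq\R^k_+$ be the common zero set of finitely many real polynomials, and let $p_1$ be the sum of their squares. Theorem~\ref{thm:main} with $r=1$ gives a grid whose referenced model is nonhyperbolic on $Z$ and stable everywhere else. By contrast, for symmetric $L$, \cite[Theorem~3.8]{GS} shows that an imaginary eigenvalue present at some damping is also present at every smaller nonnegative damping.
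\end{remark}

\subsection{Individually Tuned Generators}

The exact classification uses groups of generators with a common parameter. With only $k$ tunable generators, we prove the following approximate version.

\begin{theorem}\label{thm:indiv}
Let $\cG$ be a grid with $L\ne L^\top$, and let $K_+,K_-\subset\R^k_+$ be disjoint nonempty compact sets. There is a lossless extension of $\cG$ with $k$ individually tuned generators that is stable for all $\gamma\in K_+$ and unstable for all $\gamma\in K_-$.
\end{theorem}

\begin{proof}
The function $\zeta(y)=1-2\ii/(y+1+\ii)$ maps $\R_+$ injectively into the unit circle. Put
\[
Q(\gamma,\gamma')=\sum_{j=1}^k\bigl(1-\overline{\zeta(\gamma'_j)}\,\zeta(\gamma_j)\bigr),\qquad\text{so that}\qquad
\re Q=\frac12\sum_{j=1}^k|\zeta(\gamma_j)-\zeta(\gamma_j')|^2 .
\]
Let $2\alpha>0$ be the minimum of $\re Q$ on $K_+\times K_-$. For fixed $\gamma'\in K_-$, the function $F=Q(\cdot,\gamma')-\alpha$ has the form \eqref{eq:F}, with $A=(1+\ii)I$ and $b_j^2=2\ii\,\overline{\zeta(\gamma_j')}$. It satisfies $\re F\ge\alpha$ on $K_+$, $F(\gamma')=-\alpha$, and $|F|\le2k+\alpha$.

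Choose finitely many of these functions so that the open sets $\{\re F<-\alpha/2\}$ cover $K_-$. Apply Proposition~\ref{prop:syn} with $\vartheta<\alpha/(4k+2\alpha)$, and use \eqref{eq:sign}.
\end{proof}

For $k=1$, this shows that the number of times stability is lost and regained as the damping of one generator increases can be arbitrarily large.

\subsection{Complexity of Damping Allocation}

An instance of either problem below consists of the rational matrices $M,D,L$ of a grid and a set of $N$ individually tuned generators.
\begin{itemize}
\item \textsc{Stabilization}: is the grid stable for some $\gamma\in\R^N_+$?
\item \textsc{Safe Damping}: given that the grid is stable at $\gamma=0$, is it stable for all $\gamma\in\R^N_+$?
\end{itemize}
The class $\exists\R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over $\R$. It contains NP. Our reductions use an effective form of Proposition~\ref{prop:syn}.

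\begin{lemma}\label{lem:effective}
Fix a grid with rational $M,D,L$ and $L\ne L^\top$. Given $A_s,b_s,c_s$ over $\Q(\ii)$ and a rational $\vartheta$, one can compute in polynomial time frequencies $\beta_s$ and the rational inertia, damping, and flow Jacobian matrices of an extension as in Proposition~\ref{prop:syn}.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:effective}.
\end{proof}

\begin{theorem}\label{thm:complexity}
\textsc{Stabilization} is $\exists\R$-complete, and \textsc{Safe Damping} is coNP-hard. Both statements remain true for the lossless extensions of any fixed grid with rational $M,D,L$ and $L\ne L^\top$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Membership.} Let $\tilde J(\gamma)$ be the Jacobian of the referenced model. By Lyapunov's theorem, the grid is stable if and only if $\tilde J^\top XX^\top+XX^\top\tilde J=-I$ for some real square matrix $X$. Hence \textsc{Stabilization} belongs to $\exists\R$.

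\textbf{Step 2: Hardness of \textsc{Stabilization}.} It is $\exists\R$-complete to decide whether there are points in the plane with a prescribed nonzero orientation for every triple \cite{Mnev,Shor,Mat}. Orientations are invariant under translation and dilation. Thus solvability of a system of strict quadratic inequalities in the open unit cube is $\exists\R$-hard. We reduce this problem to \textsc{Stabilization}.

Put $x_j=1/(1+\gamma_j)\in(0,1]$ and $\psi(y)=y/(1+y)$, so that $\psi(x_j)=1/(2+\gamma_j)$. Call an inequality \emph{simple} if it has the form
\[
c+\sum_j\pm b_j^2u_j>0,\qquad c,b_j\in\Q,\quad u_j\in\{x_j,\psi(x_j)\},
\]
with at most one term for each variable. Its left side is a real function of the form \eqref{eq:F}, where $A$ is diagonal with entries $1$ or $2$, and the vector has entries in $\Q\cup\ii\Q$. The inequality $1-x_j>0$ is simple. By Lemma~\ref{lem:effective} and \eqref{eq:sign}, solvability of a system of simple inequalities in the open cube reduces to \textsc{Stabilization}.

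An \emph{expression of depth $0$} is a rational affine function of the variables. An \emph{expression of depth $h+1$} is a rational affine combination of variables and of terms $\psi(f)$, where $f$ has depth at most $h$ and maps the open cube into $(0,1)$. Every rational number $\alpha$ equals $(\frac{\alpha+1}2)^2-(\frac{\alpha-1}2)^2$. So every expression can be written as
\[
f=c+\sum_\ell\pm b_\ell^2\,\psi_\ell(f_\ell),
\]
where either $\psi_\ell=\psi$, or $\psi_\ell$ is the identity and $f_\ell$ is a variable. Each $\psi_\ell$ is continuous and increasing. Therefore $f>0$ holds if and only if there are new variables $y_\ell\in(0,1)$ with
\[
c+\sum_\ell\pm b_\ell^2\,\psi_\ell(y_\ell)>0,\qquad\pm(f_\ell-y_\ell)>0\quad\text{for all }\ell,
\]
where the sign for each $\ell$ is the same as in the sum. The first inequality is simple. Each of the others is simple or has smaller depth. By recursion, an inequality of bounded depth becomes a system of simple inequalities of polynomial size.

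It remains to express products. As in \cite{AAM}, we obtain squares from reciprocals. For $y\in(0,1)$, let
\[
u=\frac{1-\psi(y/3)}{3}-\frac{1-\psi(y/4)}{4}=\frac1{(3+y)(4+y)} .
\]
Then $20u-1\in(0,\frac23)$ and $y^2=8-7y-20\psi(20u-1)$. Together with the identity $x_jx_l=2\bigl(\frac{x_j+x_l}2\bigr)^2-\frac12x_j^2-\frac12x_l^2$, this writes every rational quadratic polynomial as an expression of depth $2$. The reduction is complete.

\textbf{Step 3: Hardness of \textsc{Safe Damping}.} Let $\Gamma$ be the adjacency matrix of a graph on $N$ vertices with independence number $\alpha$, and let $h\ge2$ be an integer. Deciding whether $\alpha<h$ is coNP-complete. The Motzkin--Straus theorem \cite{MoSt} states that the minimum of $x^\top(I+\Gamma)x$ on the standard simplex is $1/\alpha$. Put
\[
S=(h-1)(I+\Gamma)-\one\one^\top .
\]
If $\alpha<h$, then $x^\top Sx\ge0$ for all $x\ge0$. If $\alpha\ge h$, the indicator vector of an independent set of size $h$ gives the value $-h$, so $x^\top Sx<-\frac74$ somewhere in $(0,1]^N$. We may assume that $\one^\top S\one\ge0$. Indeed, otherwise we know that $\alpha\ge h$, and we replace the instance by the star with three leaves and $h=3$.

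Let $\zeta=1/(8h^2N^3)$. In \eqref{eq:F}, take $r=1$, $A=I+\ii\zeta S$, $b=(1+\ii)\one$, and $c=2\zeta$. Since $\|S\|\le hN$, the Neumann series gives
\[
\Bigl|F(\gamma)-2\ii\sum_jx_j-2\zeta\,(1+x^\top Sx)\Bigr|\le4N\zeta^2\|S\|^2\le\frac\zeta2 .
\]
Hence $\re F\ge\zeta$ where $x^\top Sx\ge0$, and $\re F\le-\zeta$ where $x^\top Sx\le-\frac74$. Moreover, $\|(A+\diag\gamma)^{-1}\|\le1$, so $|F|\le3N$. Apply Lemma~\ref{lem:effective} with $\vartheta=\zeta/(4N)$. By \eqref{eq:sign}, the extension is stable at $\gamma=0$, and it is stable for all $\gamma$ if and only if $\alpha<h$.
\end{proof}

\section{Impact of Damping on Bifurcation}\label{sec:hopf}

We return to the nonlinear equations \eqref{eq:swing}. Suppose that the only imaginary eigenvalues of the referenced model are simple pairs $\pm\ii\beta_1,\dots,\pm\ii\beta_r$, with rationally independent $\beta_s$. On a center manifold, the system then has the normal form \cite{Kuz}
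\begin{equation}\label{eq:nf}
\dot z_s=\ii\beta_sz_s+z_s\sum_{t=1}^rB_{st}|z_t|^2+O(\|z\|^4),\qquad s=1,\dots,r .
\end{equation}
The next theorem shows that there is no restriction on the matrix $B$.

\begin{theorem}[multiple Hopf points]\label{thm:hopf}
Let $\cG$ be a grid with $L\ne L^\top$, let $r\ge1$, and let $B\in\C^{r\times r}$. There is a lossless extension of $\cG$ with $r$ individually tuned generators for which the following hold at $\gamma=\one$.
\begin{enumerate}[(i)]
\item The nonzero eigenvalues in $\Cp$ are $r$ simple pairs $\lambda_s=\ii\beta_s$ and $\bar\lambda_s$, with rationally independent $\beta_s>0$.
\item The matrix $(\partial\re\lambda_s/\partial\gamma_j)$ is diagonal, with positive diagonal entries.
\item In suitable coordinates, the normal form \eqref{eq:nf} has the prescribed matrix $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose rationally independent frequencies in $[\beta_-,\beta_+]$, and apply Proposition~\ref{prop:syn} with $F_s(\gamma)=1/(1+\gamma_s)-\frac12$ and $\vartheta=\frac12$. Call the extension $\cG_0$, and keep the notation of that proof. We will attach light resonators whose linear effect tends to zero while their cubic effect does not.

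\textbf{Step 1: Resonators.} For distinct $\nu,\nu'>0$, consider a lossless path from node $0$ through a generator $p$ to a generator $q$. Its lines have weights $\nu\nu'$ and $(\nu-\nu')^2$, in this order. The inertias are $m_p=1$ and $m_q=(\nu-\nu')^2/(\nu\nu')$, and each damping is $2\tau$ times the inertia.

The trace and determinant of $M_{\cI\cI}^{-1}L_{\cI\cI}$ show that its eigenvalues are $\nu^2$ and $\nu'^2$. Write $\one=v+v'$ in terms of corresponding real eigenvectors. Both are nonzero, since $\one$ is not an eigenvector. With $\xi=\lambda^2+2\tau\lambda$, the interior solution for terminal value $1$ is
\begin{equation}\label{eq:probe}
x-\one=-\frac{\xi}{\xi+\nu^2}\,v-\frac{\xi}{\xi+\nu'^2}\,v' .
\end{equation}
The response is $\nu\nu'(1-x_p)/\lambda$. For small $\tau$, it is a sum of four simple fractions with bounded residues and poles on the line $\re\lambda=-\tau$. Uniformly on $\Cp$, it is therefore $O(\tau^{-1})$ and its derivative is $O(\tau^{-2})$.

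Introduce the auxiliary frequency $\beta_{r+1}=2\beta_+$. For every $\ell=(s,t,a,a')$ with $1\le s<t\le r+1$ and $a,a'\in\{0,\pm\sqrt3\}$, attach to node $0$ a resonator with
\[
\nu=\beta_s+\tau a,\qquad\nu'=\beta_t+\tau a',
\]
scaled by $u_\ell\tau^4$, where $u_\ell>0$. All limits below are taken as $\tau\to0$ and are locally uniform in $u=(u_\ell)$. On $\Cp$, the total response of the resonators is $O(\tau^3)$ and its derivative is $O(\tau^2)$. Add its value at $\ii\beta_s$ to $\varepsilon_s$, and adjust $\cB_\varepsilon$ accordingly. This is allowed for small $\tau$, and it restores \eqref{eq:exact} for the new total response $H$.

The bounds on $G$ were uniform in $\varepsilon$. By \eqref{eq:margins}, for small $\tau$ we still have $H\ne0$ on $\mathcal E$ and $\re H'>0$ on the convex set $\Delta_s\cap\Cp$. The positivity of $\re H$ near zero is also preserved. At $\gamma=\one$ we have $H(\ii\beta_s)=0$, so this is the only zero in $\Delta_s\cap\Cp$, and it is simple. This proves (i). Implicit differentiation gives
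\[
\frac{\partial\lambda_s}{\partial\gamma_j}=-\frac{\eta^2}{H'(\ii\beta_s)}\,\frac{\partial F_s}{\partial\gamma_j},
\]
which proves (ii).

\textbf{Step 2: The cubic coefficients.} Set $\gamma=\one$ and $x=\delta-\delta^0$. Expand \eqref{eq:swing} as
\[
M\ddot x+D\dot x+Lx+f_2(x,x)+f_3(x,x,x)=O(\|x\|^4).
\]
The maps $f_2$ and $f_3$ are symmetric and multilinear, and all nonlinear terms depend only on angle differences. Let $x^s$ and $y^s$ be the null vectors of $P(\ii\beta_s)$ and $P(\ii\beta_s)^\top$ whose entries at node $0$ equal $1$. Differentiating the Schur complement $\lambda H(\lambda)$ gives $(y^s)^\top P'(\ii\beta_s)x^s=\ii\beta_sH'(\ii\beta_s)$.

Write $z_{-s}=\bar z_s$, $x^{-s}=\overline{x^s}$, and $\beta_{-s}=-\beta_s$. Following the standard method of \cite[Section~8.7]{Kuz}, substitute
\[
x=\sum_sz_sx^s+\frac12\sum_{s,t}z_sz_th_{s,t}+O(\|z\|^3)+\varphi\one,\qquad\dot\varphi=\sum_{t>0}\varpi_t|z_t|^2+O(\|z\|^4).
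\]
The first two sums run over $\pm1,\dots,\pm r$, and $\varphi$ accounts for the common drift of the angles. The quadratic terms give
\begin{equation}\label{eq:h}
\begin{aligned}
P\bigl(\ii(\beta_s+\beta_t)\bigr)h_{s,t}&=-2f_2(x^s,x^t)\qquad(s\ne-t),\\
Lh_{t,-t}+\varpi_tD\one&=-2f_2(x^t,x^{-t}).
\end{aligned}
\end{equation}
The first equation is uniquely solvable by (i). The second determines $\varpi_t$, and determines $h_{t,-t}$ modulo $\one$, because $L$ has corank one and a positive left null vector.

Let $B^\tau(u)$ be the resulting matrix in \eqref{eq:nf}. Collect the coefficient of $z_s|z_t|^2$ and multiply it by $(y^s)^\top$. This gives
\begin{equation}\label{eq:B}
\begin{aligned}
\ii\beta_sH'(\ii\beta_s)B^\tau_{st}=-n_{st}\,(y^s)^\top\bigl[&6f_3(x^s,x^t,x^{-t})+2f_2(x^s,h_{t,-t})\\
&+2f_2(x^t,h_{s,-t})+2f_2(x^{-t},h_{s,t})\bigr],
\end{aligned}
\end{equation}
where $n_{st}=1$ for $s\ne t$ and $n_{ss}=\frac12$.

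\textbf{Step 3: The limit.} A resonator line $e$ with weight $w_e$ and angle difference $\partial_ex$ carries the power $w_e\sin(\partial_ex)$, so it does not contribute to $f_2$. Eliminate the resonators from \eqref{eq:h} and from the equations for $x^s$ and $y^s$. The remaining equations tend to those of $\cG_0$. In the second line of \eqref{eq:h}, the elimination just adds the total damping of the resonators to node $0$. Thus the part of \eqref{eq:B} that comes from the lines of $\cG_0$ tends to its value for $\cG_0$. The same is true of $H'(\ii\beta_s)$.

On each resonator $y^s=x^s$, since its pencil is symmetric and both vectors equal $1$ at the terminal. Its lines therefore contribute
\[
n_{st}\sum_ew_e(\partial_ex^s)^2|\partial_ex^t|^2
\]
to the right side of \eqref{eq:B}. Consider the resonator $\ell=(s,t,a,a')$, and extend the limits of $v$ and $v'$ by zero at node $0$. By \eqref{eq:probe} and \eqref{eq:detune},
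\[
\tau\,\partial_ex^s\to\frac{\beta_s\,\partial_ev}{2(a+\ii)},\qquad
\tau\,\partial_ex^t\to\frac{\beta_t\,\partial_ev'}{2(a'+\ii)}\quad(t\le r),\qquad
\tau\,\partial_ex^j\to0\quad(j\ne s,t).
\]
On the line $\{0,p\}$, both $\partial_ev$ and $\partial_ev'$ are nonzero, since an eigenvector that vanishes at $p$ also vanishes at $q$.

Put $\chi(a)=|a+\ii|^2/(a+\ii)^2$. Its three values are $-1$ and $e^{\pm\ii\pi/3}$. They sum to zero and generate $\C$ as a convex cone. In the limit, resonator $\ell$ contributes $u_\ell$ times a matrix of one of the following two forms.
\begin{itemize}
\item If $t=r+1$, the only nonzero entry is in position $(s,s)$, and it is a positive multiple of $\chi(a)$.
\item If $t\le r$, the only nonzero off-diagonal entries are in positions $(s,t)$ and $(t,s)$. Up to a common positive factor, they are $\chi(a)$ and $\chi(a')$.
\end{itemize}
Nonnegative combinations of matrices of the first form give all complex diagonal matrices. For the second form, divide by the common factor and sum over $a'$, or over $a$. This cancels one off-diagonal entry and leaves $3\chi(a)$, or $3\chi(a')$, in the other. Hence the limit matrices generate $\C^{r\times r}$ as a convex cone. Dividing the rows by the nonzero limits of $\ii\beta_sH'(\ii\beta_s)$ preserves this property. We conclude that
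\[
B^\tau(u)\to B^0+\Phi(u),
\]
where $B^0$ is the matrix of $\cG_0$ and the real linear map $\Phi$ sends the nonnegative orthant onto $\C^{r\times r}$.

\textbf{Step 4: Exact assignment.} Choose $u^\circ\ge\one$ with $B^0+\Phi(u^\circ)=B$, and let $\Psi$ be a real linear right inverse of $\Phi$. On a small closed ball about $Z=0$, the continuous map
\[
Z\mapsto Z+B-B^\tau(u^\circ+\Psi Z)
\]
tends uniformly to zero. For small $\tau$, it has a fixed point by Brouwer's theorem. At that point $B^\tau=B$, which proves (iii).
\end{proof}

\begin{remark}
For $\gamma$ near $\one$, the truncated equations for $\varrho_s=|z_s|^2$ are
\[
\dot\varrho_s=2\varrho_s\Bigl(\re\lambda_s(\gamma)+\sum_t\re B_{st}\,\varrho_t\Bigr).
\]
This is a Lotka--Volterra system with an arbitrary interaction matrix. By (ii), the damping parameters control its $r$ growth rates independently. For $r=1$, both supercritical and subcritical Hopf bifurcations can be caused by adding damping.
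\end{remark}

\section{Illustrative Power System Examples}\label{sec:ex}

\subsection{Case 1: One Lossy Line}

Take two generators with unit voltages and arbitrary positive inertia and damping. For $0<\alpha<\pi/4$, join them by a line with $\theta_{12}=\pi/2+\alpha$, and choose the mechanical powers so that $\delta_1^0-\delta_2^0=\alpha$. The resistance-to-reactance ratio of the line is $\tan\alpha$, and
\[
w_{12}=Y_{12},\qquad w_{21}=Y_{12}\cos2\alpha .
\]
Thus $L\ne L^\top$ however small $\alpha$ is. The behavior described in Theorems~\ref{thm:main}(ii), \ref{thm:indiv}, and \ref{thm:hopf} therefore occurs in fully damped grids in which this is the only lossy line. Choosing $M$, $D$, $Y_{12}$, and $\cos2\alpha$ rational gives Theorem~\ref{thm:complexity} for such grids.

\subsection{Case 2: Three Generators}

The wave used in Lemma~\ref{lem:active} can be seen in a triangle. In this example only, we allow one undamped generator. Let
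\[
L=\begin{bmatrix}4&-3&-1\\-3&8&-5\\-1&-1&2\end{bmatrix},\qquad M=\diag(2,4,1),\qquad D=\diag(1,1,0).
\]
The line $\{2,3\}$ is realized as in Case 1 with $\cos2\alpha=1/5$. The other two lines are lossless, and $\delta^0=(0,\alpha,0)$. With $\zeta=e^{2\pi\ii/3}$,
\[
P(\ii\sqrt3)\begin{bmatrix}1\\\zeta\\\zeta^2\end{bmatrix}
=\begin{bmatrix}-2+\ii\sqrt3&-3&-1\\-3&-4+\ii\sqrt3&-5\\-1&-1&-1\end{bmatrix}\begin{bmatrix}1\\\zeta\\\zeta^2\end{bmatrix}=0 .
\]
Hence $\pm\ii\sqrt3$ are eigenvalues of $J$.

This contradicts the lossy three-generator case of \cite[Theorem~5.6]{GS}, which excludes nonzero imaginary eigenvalues when just one generator is undamped. The error is in Step 2(iv) of the proof given there. In the notation of that proof, with $c=a_{12}+a_{13}-\beta^2m_1$, the product
\[
(a_{23}+a_{13}a_{21}/c)\,(a_{32}+a_{12}a_{31}/c)
\]
is treated as a square. In the present example, with the undamped generator numbered first, it equals $-4$. The two-generator and lossless cases of that theorem are not affected.

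\section{Conclusions}\label{sec:con}

For a fully damped grid with positive line weights, the symmetry of the flow Jacobian decides how damping can act in its lossless extensions. If the Jacobian is symmetric, every extension is stable for all added damping. If it is not, damping shared within groups of new generators realizes every basic open stability region. Individual tuning already gives $\exists\R$-complete design problems and arbitrary cubic coefficients at multiple Hopf points. A monotonicity principle for lossy grids therefore cannot rest only on the losses being few or small, or on the lossy part being strongly damped. It needs further assumptions on the rest of the network. We have not determined which regions occur exactly under individual tuning, or which occur when the number of generators or the ratios of the parameters are bounded.

\appendix
\section{Proof of Lemma~\ref{lem:effective}}\label{app:effective}

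By Step 1 of its proof, both conclusions of Lemma~\ref{lem:active} survive small changes of the added weights, inertias, and dampings. We may therefore fix a block $\cA$ with rational data, together with rational $\beta_\pm$ and $\rho_0$. None of these depends on the input. Take $\beta_s=\beta_-+s(\beta_+-\beta_-)/r$ for $s=1,\dots,r$.

Call a positive number \emph{moderate} if the absolute value of its logarithm is bounded by a fixed polynomial in the input length. The matrices of the extension are obtained from the input and from $\eta,\eta_0,a_0,\tau,R,\sigma$ by the rational formulas of Section~\ref{sec:syn}, which involve one matrix inversion, in \eqref{eq:t}. Each of these six constants only has to be sufficiently small or sufficiently large in terms of the preceding ones. It suffices to show that the thresholds can be taken moderate. We can then choose the constants in turn as powers of two with polynomially bounded exponents.

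The constants $\eta,\eta_0,a_0$ are subject to explicit strict inequalities with rational data of polynomial size, so their thresholds are moderate. The limit $V(0)$ is rational, and the decomposition in the proof of Lemma~\ref{lem:interp} gives a rational vector $t^0$ of polynomial size.

The entries of $V(\tau)$ are rational functions of $\tau$ of bounded degree, regular at zero, with coefficients of polynomial bit length. By Cramer's rule, $\det(VV^\top)$ and the entries of $t(W)$ are quotients of integer polynomials of polynomial degree and bit length. They are all positive at $\tau=0$. Cauchy's root bound states that a nonzero root of an integer polynomial with coefficients bounded by $h$ has modulus at least $1/(1+h)$. Hence all these functions remain positive for $\tau$ below a moderate threshold.

For such a $\tau$, the affine map \eqref{eq:t} has rational coefficients of polynomial size. Thus $\varepsilon_*$, $\underline d$, $\overline m$, and $\overline w$ can be taken moderate. So can the constant $C$ in \eqref{eq:C} and the first choice of $\rho$.

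Finally, $g_\sigma$ is a quotient of monic polynomials of degrees $2r+1$ and $2r$. The zeros and poles of $g_0$ are bounded, and they are separated by at least a fixed constant divided by $r$. For small $\sigma$, those of $g_\sigma$ lie within $\sigma$ of them. Estimate the linear factors one at a time on discs about the points $\ii\beta_s$ whose radius is a quarter of this separation. This gives $|g_0|\le C_2$ and $|g_\sigma-g_0|\le C_2\sigma$ on the discs, with $C_2$ moderate. By Cauchy's estimates, the requirements on $\rho$ in Step 3 of the proof of Proposition~\ref{prop:syn} hold for a moderate $\rho$. The same estimate of linear factors on $\mathcal E$ gives a moderate $C_1$. The thresholds for $R$, and then for $\sigma$, are therefore moderate as well. \qed

\end{document}
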